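# Linear Programs of Optimal Size for Composite-Action Markov Decision Processes with a Fixed Dependence Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite-action Markov decision process takes several decisions in each state. Zhang, Li, Yan and Zhang showed that, for one model with two decisions, the usual linear program can be contracted to a size that is additive in the numbers of sub-actions. This paper determines how far contraction can go for any fixed dependence structure. The programs considered reproduce the Bellman inequalities for all reward tables. Rewards enter them affinely, and auxiliary variables are unrestricted.

Suppose that one reward term can depend on the whole state and one on all variables that drive the transition. Then, for every transition law, discount factor and locally defined set of admissible actions, the least number of inequalities equals the size of the best *partitioned* variable elimination, up to constants depending only on the structure. Without the second assumption, the same bound holds for a worst-case transition law with independent components, provided all actions are admissible and the domain sizes are polynomially bounded in that of each state component. The lower bounds tolerate a small constant error. If the process can be stopped for a state-dependent payoff, they also apply to programs that merely return the exact optimal objective value. As a special case, the marginal polytope of every fixed graph $G$ with $k$ labels has extension complexity $\Theta(k^{\operatorname{tw}(G)+1})$.

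**Mathematics Subject Classification.** 90C40, 90C05, 90C60.

**Keywords.** Markov decision process, composite action, linear programming, extended formulation, tree decomposition.

## 1. Introduction

The standard linear program of a discounted Markov decision process has one constraint for each state-action pair [21]. When an action consists of several sub-actions, this number is a product, and several authors have found ways around it. De Ghellinck and Eppen [6] obtained smaller programs for separable problems. Guestrin *et al.* [12, 13] wrote variable elimination as a system of linear inequalities, whose size is governed by a tree decomposition. Zhang *et al.* [24] treated a deterministic mode switch followed by a stochastic sub-action. Their Contracted Linear Programming Model (CLPM) has $|S|(k_1+k_2)$ constraints, against $|S|k_1k_2$ for the Traditional Linear Programming Model (TLPM), where $S$ is the state space and $k_1,k_2$ count the sub-actions. They closed by pointing to processes with three or more sub-actions. All of these results are upper bounds. They do not say which processes admit a contraction, or whether a different choice of auxiliary variables could do better.

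Lower bounds for elimination methods are known in other settings. Marx [18] showed, under the exponential time hypothesis, that the treewidth exponent for binary constraint satisfaction cannot be improved by more than a logarithmic factor. Komarath *et al.* [16] proved that the exponent $\operatorname{tw}+1$ is exact for monotone arithmetic circuits. Fan *et al.* [8] obtained tight worst-case bounds for tropical circuits on sparse relations. Linear programs are not subject to the monotonicity that these circuit arguments use. For linear programs, Aboulker *et al.* [2] determined the exponent for correlation polytopes up to a constant factor within proper minor-closed classes. Faenza *et al.* [7] showed that there exist 0/1 sets for which treewidth-based formulations are nearly optimal. Chan *et al.* [5] and Kothari *et al.* [17] transferred Sherali–Adams lower bounds to general linear programs, with a constant-factor loss in the exponent. I know of no earlier result that gives the exact exponent of the smallest linear program for every structure.

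This paper gives the smallest size up to a constant factor. To each process we attach a number $W$. It is the least number of partial assignments that must be tabulated for variable elimination, when different state-action pairs may use different elimination orders. A program with $O(W)$ inequalities always exists (Theorem 4.1). The main results are converses for programs that are valid for all reward tables, with rewards entering affinely. Both assume that some reward term can depend on the whole state.

- If some reward term also sees all variables that drive the transition, then $\Omega(W)$ inequalities are needed **for each individual process** (Theorem 4.6).
- Without that assumption, $\Omega(W)$ inequalities are needed for suitable independent transitions of the state components. Here all actions must be admissible, and the state components must not be too small (Theorem 4.7).

The constants depend on the structure, which is fixed while the domains grow. In particular, with two stochastic components, each controlled by its own sub-action, the TLPM is optimal in the worst case up to a constant factor. The deterministic switch in [24] therefore cannot be dropped.

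Several ideas are borrowed. The upper bound combines the linear form of elimination [13] with the partitioning used in query evaluation [1, 3, 19]. Lemma 4.3 is a relative form of Vorob'ev's theorem on consistent marginals [22], and a probabilistic counterpart of a theorem of Greco and Scarcello [11]. Its proof uses a theorem of Herwig and Lascar [14] and is close in spirit to Otto's finite covers [20]. Lemma 4.4 follows the lifting scheme of [5, 9, 17] and uses the density-restoring partition of [10], with an accounting that loses only a constant factor.

Section 2 formulates the process. Section 3 gives the traditional and the partitioned linear programs. Section 4 proves the upper and lower bounds. Section 5 compares model sizes on examples, and Section 6 concludes.

## 2. The model of composite-action Markov decision process

### 2.1. Formulation

Let $U=I\cup J$ be a set of $p$ variables. The variables in $I$ are the state components, and those in $J$ are the sub-actions. Variable $v$ has a finite domain $D_v$ of size $n_v$. For $Z\subseteq U$, write $D_Z=\prod_{v\in Z}D_v$, and let $x_Z$ be the restriction of $x$ to $Z$. The state space is $S=D_I$.

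A family $\mathcal E$ of nonempty subsets of $U$, called *scopes*, describes the rewards and the admissible actions. Each scope $e$ has a reward table $r_e:D_e\to\mathbb R$ and a set $X_e\subseteq D_e$. The admissible state-action pairs are

$$X=\{x\in D_U:\ x_e\in X_e\text{ for all }e\in\mathcal E\},\tag{2.1}$$

and the reward of $x$ is $\sum_{e\in\mathcal E}r_e(x_e)$. Every state has at least one admissible action. An intermediate quantity, such as the mode reached after a switch, can be treated as a sub-action whose value is forced by some $X_e$.

The next state has law $P(\cdot\mid x_\Gamma)$, where $\Gamma\subseteq U$ is the nonempty set of variables that drive the transition. The discount factor is $\beta\in(0,1)$, and $V^*$ is the optimal value function.

The *structure* of the process is the hypergraph $\mathcal H=\mathcal E\cup\{\Gamma\}$ on $U$. Throughout, every variable lies in some member of $\mathcal H$, and

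$$I\subseteq e\quad\text{for some }e\in\mathcal E.\tag{2.2}$$

Thus an arbitrary reward may be attached to the current state.

A *tree decomposition* of $\mathcal H$ is a finite tree whose nodes carry subsets of $U$, called *bags*. Every member of $\mathcal H$ must lie in some bag, and the nodes whose bags contain a given variable must form a subtree. The treewidth is the least possible size of a largest bag, minus one. Two standard facts will be used.

- A set of variables lies in a common bag whenever every pair of them does.
- Any decomposition can be made *reduced*, meaning that no bag contains another, by contracting edges. A reduced decomposition has at most $p$ bags.

### 2.2. An illustrative example

The process of [24] has state $(i_1,i_2)$. A first sub-action $a_1$ moves the mode $i_1$ to $j_1=H_1(i_1,a_1)$, and a second sub-action $a_2$ moves $i_2$ at random. In the present notation, $I=\{i_1,i_2\}$ and $J=\{a_1,j_1,a_2\}$. The scopes are

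$$e_1=\{i_1,i_2,a_1,j_1\},\qquad e_2=\{j_1,i_2,a_2\}=\Gamma .$$

The set $X_{e_1}$ enforces $j_1=H_1(i_1,a_1)$. The two scopes are themselves the bags of a tree decomposition, and this is why the process can be contracted.

The situation changes if the station has several settings to switch, or if a switch can fail. The structure then contains cycles or a large set $\Gamma$, and the best model is no longer evident.

## 3. Two linear programming models

For $x\in X$, define the Bellman slack

$$\sigma_{r,V}(x)=V(x_I)-\sum_{e\in\mathcal E}r_e(x_e)-\beta\sum_{s\in S}P(s\mid x_\Gamma)V(s).\tag{3.1}$$

- *Traditional Linear Programming Model (TLPM):*

$$\min\sum_{s\in S}V(s)\quad\text{s.t.}\quad \sigma_{r,V}(x)\ge0\quad\forall x\in X.\tag{3.2}$$

Its optimal solution is $V^*$ [21].

A *reformulation* is a polyhedron $Q$ in variables $(r,V,\zeta)$ whose projection onto $(r,V)$ is the set defined by the constraints in (3.2). The auxiliary vector $\zeta$ may have any dimension. The coefficients of $Q$ may depend arbitrarily on $P$, $\beta$ and $X$. Fixing $r$ and minimizing $\sum_sV(s)$ over $Q$ gives $V^*$. We count the inequalities of $Q$; equations are free.

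More generally, $Q$ is an *$\varepsilon$-reformulation* if it has the following two properties.

1. Every point of $Q$ satisfies the constraints in (3.2).
2. A pair $(r,V)$ extends to a point of $Q$ whenever all its entries lie in $[-1,1]$ and $\sigma_{r,V}\ge\varepsilon$ on $X$.

A reformulation is an $\varepsilon$-reformulation for every $\varepsilon\ge0$.

The second model is built from a *table*, that is, a set $\mathcal P$ of partial assignments $(Z,y)$ with $Z\subseteq U$ and $y\in D_Z$. For a tree decomposition $\mathcal T$, put

$$X_{\mathcal T}=\{x\in X:\ (B,x_B)\in\mathcal P\text{ for every bag }B\text{ of }\mathcal T\}.$$

The table *supports* $X$ if the sets $X_{\mathcal T}$ cover $X$. Reduced decompositions suffice for this. Define

$$W=W(\mathcal H,X)=\min\{|\mathcal P|:\ \mathcal P\text{ supports }X\}.\tag{3.3}$$

When all actions are admissible, $W$ has a simple form. Let

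$$T=\min_{\mathcal T}\ \max_{B\text{ a bag of }\mathcal T}|D_B| .$$

Then

$$T\le W(\mathcal H,D_U)\le pT.\tag{3.4}$$

For the upper bound, tabulate all rows of one optimal reduced decomposition. For the lower bound, note that each $x$ matches a table entry $(B,y)$ with $|D_B|\ge T$, and such an entry matches at most a fraction $1/T$ of $D_U$. If all domains have size $k$, then $T=k^{\operatorname{tw}(\mathcal H)+1}$.

Now take a supporting table of size $W$. For each reduced decomposition $\mathcal T$, choose a root, and assign each term of (3.1) to a bag containing the variables on which it depends. This is possible by (2.2). Let $F_B(y)$ be the sum of the terms assigned to $B$. It is linear in $(r,V)$.

For a non-root bag $B$, let $B^-$ be its intersection with its parent. Introduce a variable $m_B(y)$ for each restriction $y$ of a member of $X_{\mathcal T}$ to $B^-$. Put $m_B=0$ at the root. Different decompositions use different variables.

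- *Partitioned Linear Programming Model (PLPM):* minimize $\sum_sV(s)$ subject to

$$m_B(y_{B^-})\le F_B(y)+\sum_{B'\text{ a child of }B}m_{B'}(y_{B'^-})\tag{3.5}$$

for every reduced $\mathcal T$, every bag $B$ of $\mathcal T$, and every $y\in\{x_B:x\in X_{\mathcal T}\}$.

## 4. Theoretical analysis

### 4.1. Correctness and size of the PLPM

**Theorem 4.1.** *The PLPM is a reformulation. It has at most $\tau W$ inequalities and at most $\tau W$ auxiliary variables, where $\tau$ is the number of reduced tree decompositions of $\mathcal H$.*

*Proof.* For each $\mathcal T$, the inequalities (3.5) correspond to distinct entries of $\mathcal P$, and every auxiliary variable is the left side of one of them. This gives the size bound.

Summing (3.5) over the bags at a point $x\in X_{\mathcal T}$ gives $\sigma_{r,V}(x)\ge0$. Since the sets $X_{\mathcal T}$ cover $X$, the PLPM implies the constraints in (3.2).

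Conversely, assume those constraints. For a non-root bag $B$, let $m_B(y)$ be the minimum, over $x\in X_{\mathcal T}$ with $x_{B^-}=y$, of the sum of the terms assigned to $B$ and its descendants.

Fix a row $x_B$ with $x\in X_{\mathcal T}$. On the subtree of each child $B'$, replace $x$ by a minimizer for $m_{B'}(x_{B'^-})$. Every bag of the resulting assignment agrees with some member of $X_{\mathcal T}$. Because every scope lies in a bag, the new assignment is again in $X_{\mathcal T}$. At this assignment, the terms assigned to $B$ and its descendants add up to the right side of (3.5). The inequality follows from the definition of $m_B$, or from $\sigma_{r,V}\ge0$ if $B$ is the root. □

### 4.2. Local functions with large nonnegative rank

In this subsection, $\mathcal H$ is any hypergraph with nonempty members that cover $U$, and $X$ is any nonempty subset of $D_U$. A function on a product indexed by $U$ is *local* if it is a sum of functions, each depending only on the coordinates in one member of $\mathcal H$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it.

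Call a nonempty family $\mathcal A$ of subsets of $U$ *deficient* if it is closed under taking subsets and no tree decomposition of $\mathcal H$ has all its bags in $\mathcal A$. In particular, $U\notin\mathcal A$. Call $Y\subseteq X$ *$\mathcal A$-separated* if

$$\{v:x_v=x'_v\}\in\mathcal A\quad\text{for all distinct }x,x'\in Y .$$

The first lemma turns a large value of $W$ into a large separated set.

**Lemma 4.2.** *There are a deficient family $\mathcal A$ and an $\mathcal A$-separated set $Y\subseteq X$ with $|Y|\ge 2^{-p-2^p}W$.*

*Proof.* For every deficient $\mathcal A$, choose an inclusion-maximal $\mathcal A$-separated set $Y_{\mathcal A}$. Such families exist, since $\{\emptyset\}$ is one. Let $\mathcal P$ consist of all restrictions of all members of these sets. Then

$$|\mathcal P|\le2^{p+2^p}\max_{\mathcal A}|Y_{\mathcal A}|,$$

so it suffices to show that $\mathcal P$ supports $X$.

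For $x\in X$, the family $\mathcal A_x=\{Z:(Z,x_Z)\in\mathcal P\}$ is nonempty and closed under taking subsets. Suppose it is deficient. Then some $y\in Y_{\mathcal A_x}$ agrees with $x$ on a set $Z\notin\mathcal A_x$. Indeed, take $y=x$ if $x\in Y_{\mathcal A_x}$, and use maximality otherwise. But $(Z,x_Z)=(Z,y_Z)\in\mathcal P$, a contradiction. Hence $\mathcal A_x$ contains all bags of some tree decomposition. □

The next lemma shows that a deficient family cannot certify the nonnegativity of all local functions. It uses the following result.

**Herwig–Lascar theorem** ([14], Thm. 3.3). *Let $H_1,\dots,H_n$ be finitely generated subgroups of a finitely generated free group $\mathbb F$. Consider a finite system of equations $\xi H_i=\xi' gH_i$, where $\xi,\xi'$ are unknowns and $g\in\mathbb F$ is a constant that may vary with the equation. If the system has no solution in $\mathbb F$, then there are subgroups $K_i\supseteq H_i$ of finite index such that it still has no solution when each $H_i$ is replaced by $K_i$.*

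**Lemma 4.3.** *For every deficient $\mathcal A$, there are a finite set $C$, a strictly positive local function $f$ on $C^U$, and a function $\Phi:C^U\to\mathbb R$ such that*

$$\sum_{\omega\in C^U}\Phi(\omega)f(\omega)<0,\qquad \sum_{\omega:\,\omega_Z=y}\Phi(\omega)>0\quad\forall Z\in\mathcal A,\ y\in C^Z.\tag{4.1}$$

*Proof.* It suffices to find a local function $f_0\ge0$ and a linear functional $L$ such that $L(f_0)=-1$, and $L(h)\ge0$ for every $h\ge0$ depending only on the coordinates in one member of $\mathcal A$. Indeed, write $L(h)=\sum_\omega L_\omega h(\omega)$. Then $f=f_0+\theta$ and $\Phi(\omega)=L_\omega+\theta$ satisfy (4.1) for small $\theta>0$.

Suppose first that some $e\in\mathcal H$ is not in $\mathcal A$. Take $C=\{0,1\}$, let $f_0$ be the indicator of $\omega_e=0$, and put

$$L(h)=-\sum_{y\in\{0,1\}^e}(-1)^{\sum_v y_v}h(y,0).$$

Then $L(f_0)=-1$. Moreover, $L$ vanishes on any function that ignores a coordinate of $e$, and no member of $\mathcal A$ contains $e$. This settles the case. From now on $\mathcal H\subseteq\mathcal A$, so $\mathcal A$ contains all singletons.

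*(1) A system without solutions.* Let $\mathbb F$ be the free group with one generator for each unordered pair of distinct members of $\mathcal A$. Denote the generator of $\{Z,Z'\}$ and its inverse by $g(Z,Z')$ and $g(Z',Z)$, and put $g(Z,Z)=1$. For $v\in U$, let $H_v$ be generated by the elements

$$g(\{v\},Z)\,g(Z,Z')\,g(Z',\{v\}),\qquad Z,Z'\in\mathcal A,\quad v\in Z\cap Z'.$$

Consider the following system in unknowns $\xi_v$ and $\gamma_e$:

$$\xi_vH_v=\gamma_e\,g(e,\{v\})H_v\qquad\forall e\in\mathcal H,\ v\in e.\tag{4.2}$$

To see that it has no solution, form a graph on $\mathbb F\times\mathcal A$ by joining $(\gamma,Z)$ to $(\gamma g(Z,Z'),Z')$ for all $Z'\ne Z$. This graph is a forest, since a cycle would spell a nonempty reduced word equal to $1$.

Suppose (4.2) has a solution. In the subgraph induced by the nodes $(\gamma,Z)$ with $v\in Z$, let $\Lambda_v$ be the component of $(\xi_v,\{v\})$. By the choice of generators, $\Lambda_v$ contains $(\xi_vh,\{v\})$ for every $h\in H_v$. By (4.2), it therefore contains $(\gamma_e,e)$ whenever $v\in e$.

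Give each node the bag $\{v:\text{the node lies in }\Lambda_v\}$. The bag of $(\gamma,Z)$ is a subset of $Z$, so it belongs to $\mathcal A$. The bag of $(\gamma_e,e)$ contains $e$, and each $\Lambda_v$ is a subtree. Keep the nodes $(\gamma_e,e)$ and the paths between them, and join the resulting components into one tree. This is a tree decomposition with all bags in $\mathcal A$, contrary to deficiency.

*(2) Consistent distributions.* By the Herwig–Lascar theorem, there are finite-index subgroups $K_v\supseteq H_v$ for which (4.2) remains unsolvable. Let $K$ be a normal subgroup of finite index contained in every $K_v$. Let $C$ be the disjoint union of the coset spaces $\mathbb F/K_v$. For $Z\in\mathcal A$, let $\mu_Z$ be the law of

$$\bigl(\gamma\,g(Z,\{v\})K_v\bigr)_{v\in Z},\qquad\gamma\text{ uniform in }\mathbb F/K .$$

If $Z'\subseteq Z$, then $\gamma'=\gamma g(Z,Z')$ is also uniform, and for $v\in Z'$,

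$$\gamma'g(Z',\{v\})\in\gamma\,g(Z,\{v\})H_v .$$

Hence $\mu_{Z'}$ is the marginal of $\mu_Z$ on $Z'$.

No $\omega\in C^U$ has $\omega_e\in\operatorname{supp}\mu_e$ for all $e\in\mathcal H$, because it would solve (4.2) modulo the groups $K_v$. Thus the local function

$$f_0(\omega)=|\{e\in\mathcal H:\omega_e\notin\operatorname{supp}\mu_e\}|-1$$

is nonnegative.

*(3) The functional.* Fix $\omega^*\in C^U$. For $h:C^U\to\mathbb R$ and $B\subseteq U$, define

$$h_B(\omega_B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}h(\omega_{B'},\omega^*_{U\setminus B'}),\qquad L(h)=\sum_{B\in\mathcal A}\mathbb E_{\mu_B}h_B .$$

Suppose $h$ depends only on the coordinates in $Z\in\mathcal A$. Then $h_B=0$ unless $B\subseteq Z$, and $h=\sum_{B\subseteq Z}h_B$. Consistency gives $L(h)=\mathbb E_{\mu_Z}h$. So $L$ is nonnegative on such functions when they are nonnegative. Applying the same identity to each term of $f_0$ gives $L(f_0)=-1$. □

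For a concrete instance, let $\mathcal H$ be a triangle and let $\mathcal A$ consist of the sets of size at most two. One can take $C=\{0,1\}$ and let each $\mu_e$ be uniform on the two unequal pairs. Then $f_0$ is the number of equal pairs minus one.

We now transfer the obstruction from the small alphabet $C$ to the domains $D_v$. Let $\Omega=\{(v,d):v\in U,\ d\in D_v\}$. A *coloring* is an element $z\in C^\Omega$. For $x\in D_U$, write

$$z[x]=(z(v,x_v))_{v\in U}\in C^U .$$

For each $z$, the function $x\mapsto f(z[x])$ is local and strictly positive.

**Lemma 4.4.** *Let $\mathcal A$ be deficient, and let $C,f,\Phi$ be as in Lemma 4.3. There is $c>0$, independent of the domains, such that for every $\mathcal A$-separated $Y$, the matrix*

$$\bigl(f(z[x])\bigr)_{z\in C^\Omega,\ x\in Y}$$

*has nonnegative rank at least $c|Y|$.*

*Proof.* Put $q=|C|$. Expectations refer to a uniformly random coloring $z$.

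By (4.1), the average of $\Phi$ over every subcube $\{\omega:\omega_Z=y\}$ with $Z\in\mathcal A$ is at least some $\rho>0$. Choose $\eta>0$ with

$$2\bigl((1+\eta)^p-1\bigr)\|\Phi\|_\infty\le\rho .$$

Consider a probability distribution on such a subcube whose point masses are at most $(1+\eta)^p$ times the uniform ones. Its $\ell_1$ distance from the uniform distribution is at most $2((1+\eta)^p-1)$. Consequently,

$$\Phi\text{ has nonnegative mean under every such distribution.}\tag{4.20}$$

*(1) One nonnegative function of the coloring.* For $\alpha:C^\Omega\to[0,1]$, put $\Delta_\alpha(x)=\mathbb E[\alpha(z)\Phi(z[x])]$. We claim that

$$\sum_{x\in Y}\max\{0,-\Delta_\alpha(x)\}\le c_1:=\|\Phi\|_\infty\int_0^1\Bigl(1+\frac{\ln(1/t)}{\ln(1+\eta)}\Bigr)^p\,dt .\tag{4.21}$$

The integral is finite.

Split $\alpha$ into pieces as follows. Start with $\alpha_0=\alpha$. While $b_i=\mathbb E\alpha_i>0$, choose a set $\Sigma_i\subseteq\Omega$ and a coloring of $\Sigma_i$ such that the event $E_i$ that $z$ extends this coloring satisfies

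$$\mathbb E[\alpha_i\mathbf 1_{E_i}]\ge\Bigl(\frac{1+\eta}{q}\Bigr)^{|\Sigma_i|}b_i .\tag{4.22}$$

The empty set qualifies. Make the choice with $|\Sigma_i|$ as large as possible. Put $\pi_i=\alpha_i\mathbf 1_{E_i}$ and $\alpha_{i+1}=\alpha_i-\pi_i$.

The support shrinks at each step, so the procedure stops, with $\alpha=\sum_i\pi_i$ and $\mathbb E\pi_i=b_i-b_{i+1}$. Since $\alpha_i\le1$, the left side of (4.22) is at most $q^{-|\Sigma_i|}$. Hence

$$|\Sigma_i|\le\frac{\ln(1/b_i)}{\ln(1+\eta)} .\tag{4.23}$$

For $x\in Y$, let $Z_i(x)=\{v:(v,x_v)\in\Sigma_i\}$. Draw $z$ with probability proportional to $\pi_i(z)$. Then $z[x]$ is fixed on $Z_i(x)$. By the maximality of $\Sigma_i$, each value of $z[x]$ has probability at most

$$\bigl((1+\eta)/q\bigr)^{p-|Z_i(x)|}.$$

If $Z_i(x)\in\mathcal A$, then (4.20) gives $\Delta_{\pi_i}(x)\ge0$.

Now consider the points $x\in Y$ with $Z_i(x)\notin\mathcal A$. On these points, the map

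$$x\mapsto\{(v,x_v):v\in Z_i(x)\}$$

is injective. Indeed, two points with the same image agree on a set outside $\mathcal A$, which separation forbids. The images are subsets of $\Sigma_i$ of size at most $p$, so there are at most $(1+|\Sigma_i|)^p$ such points. At each of them, $-\Delta_{\pi_i}(x)\le\|\Phi\|_\infty(b_i-b_{i+1})$.

By (4.23), the left side of (4.21) is therefore at most

$$\|\Phi\|_\infty\sum_i(b_i-b_{i+1})\Bigl(1+\frac{\ln(1/b_i)}{\ln(1+\eta)}\Bigr)^p .$$

The integrand in (4.21) is decreasing, and the intervals $(b_{i+1},b_i]$ are disjoint subsets of $(0,1]$. This proves (4.21).

*(2) The factorization.* Suppose that

$$f(z[x])=\sum_{\ell=1}^R\alpha_\ell(z)\varphi_\ell(x)$$

with nonnegative factors. Discard zero terms and normalize so that $\max_z\alpha_\ell(z)=1$. Then $\varphi_\ell\le\|f\|_\infty$.

For each $x$, the vector $z[x]$ is uniform on $C^U$. By (4.1),

$$\kappa:=-\mathbb E[f(z[x])\Phi(z[x])]$$

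is positive and does not depend on $x$ or on the domains. Summing over $Y$ and using (4.21),

$$\kappa|Y|=\sum_{\ell=1}^R\sum_{x\in Y}\varphi_\ell(x)\bigl(-\Delta_{\alpha_\ell}(x)\bigr)\le R\,\|f\|_\infty c_1 .$$

The lemma follows with $c=\kappa/(\|f\|_\infty c_1)$. □

**Theorem 4.5.** *For every $\mathcal H$, there are constants $c,\varepsilon_1>0$ with the following property. For all finite domains and every nonempty $X\subseteq D_U$, there is a finite family of functions*

$$\sigma_z(x)=\sum_{e\in\mathcal H}F_{z,e}(x_e),\qquad|F_{z,e}|\le1,\qquad\sigma_z\ge\varepsilon_1\text{ on }D_U,$$

*such that the matrix $(\sigma_z(x))_{z,\,x\in X}$ has nonnegative rank at least $c\,W(\mathcal H,X)$.*

*Proof.* For each of the finitely many deficient families, fix $C,f,\Phi$ by Lemma 4.3, and scale $f$ so that its local terms are bounded by $1$ in absolute value. Given $X$, take $\mathcal A$ and $Y$ from Lemma 4.2 and put $\sigma_z(x)=f(z[x])$. Lemma 4.4 applies to the columns in $Y$. Taking the worst constants over all deficient families completes the proof. □

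### 4.3. Optimality of the PLPM

We use the easy direction of Yannakakis' theorem [23]. Let a nonempty polyhedron be given by equations and by $R$ inequalities $g_\ell\ge0$. By Farkas' lemma, an affine function that is nonnegative on it coincides there with $\lambda_0+\sum_\ell\lambda_\ell g_\ell$, for some $\lambda\ge0$. Evaluating finitely many such functions at finitely many points of the polyhedron therefore gives a matrix of nonnegative rank at most $R+1$.

**Theorem 4.6.** *Consider any process of Section 2.1 that satisfies one of the following conditions.*

*(a) The set $\Gamma$ is contained in a scope.*

*(b) The next state is a deterministic injective function of $x_\Gamma$.*

*Then, for $\varepsilon\le\beta\varepsilon_1/3$, every $\varepsilon$-reformulation has at least $cW-1$ inequalities. The constants $c,\varepsilon_1>0$ depend only on $\mathcal H$.*

*Proof.* Take the functions $\sigma_z$ of Theorem 4.5 and put $\lambda=\beta/3$. For each $z$, we construct $(r,V)$ with $\sigma_{r,V}=\lambda\sigma_z$. Start from $V=0$ and $r_e=-\lambda F_{z,e}$ for $e\in\mathcal E$. If $\Gamma\in\mathcal E$, nothing more is needed. Otherwise the term $F_{z,\Gamma}$ remains.

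Under (a), subtract $\lambda F_{z,\Gamma}$ from the table of a scope containing $\Gamma$.

Under (b), let $\psi$ be the transition map. Put $V(\psi(y))=-\lambda F_{z,\Gamma}(y)/\beta$, and put $V=0$ outside the range of $\psi$. Then add $V(x_I)$ to the table of a scope containing $I$.

In both cases, (3.1) gives $\sigma_{r,V}=\lambda\sigma_z\ge\varepsilon$, and all entries of $r$ and $V$ lie in $[-1,1]$. So $(r,V)$ extends to a point of the given polyhedron $Q$. For each $x\in X$, the linear function $(r,V,\zeta)\mapsto\sigma_{r,V}(x)$ is nonnegative on $Q$. If $Q$ has $R$ inequalities, the matrix $(\lambda\sigma_z(x))$ has nonnegative rank at most $R+1$. Hence $R+1\ge cW$. □

Theorem 4.6 does not cover stochastic components that interact only through the value of the next state. Suppose now that each state component $j$ has a nonempty parent set $\Gamma_j$, and that

$$P(s\mid x_\Gamma)=\prod_{j\in I}P_j(s_j\mid x_{\Gamma_j}),\qquad\Gamma=\bigcup_{j\in I}\Gamma_j .\tag{4.24}$$

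The next state can have far fewer values than $x_\Gamma$. Nevertheless, in the worst case all of $\Gamma$ counts as a single scope.

**Theorem 4.7.** *Fix the scopes, the parent sets and $\delta\in(0,1]$. There are constants $c,\varepsilon_2>0$ with the following property. Suppose that $X=D_U$ and that $n_j\ge N^\delta$ for every $j\in I$, where $N=\max_v n_v$. Then there is a transition law of the form (4.24) such that, for every $\beta$ and every $\varepsilon\le\beta\varepsilon_2$, each $\varepsilon$-reformulation has at least $cT-1$ inequalities.*

*Proof.* Since $T\le N^p$, bounded values of $N$ are covered by decreasing $c$. Assume that $N$ is large.

*(1) Digits.* Put $m=\lceil4/\delta\rceil$ and $M_v=\lfloor n_v^{1/m}\rfloor$. Fix a surjection from $D_v$ onto $\{1,\dots,M_v\}^m$, and call its $m$ coordinates the *digits* of $v$. Write $x_w$ for the value of digit $w$ at $x$.

Let $G$ be the graph on the $pm$ digits in which two digits are adjacent when their variables lie in a common member of $\mathcal H$. Digits of the same variable are adjacent. The graph depends only on $\mathcal H$ and $\delta$. Let $T'$ be the analogue of $T$ for $G$ and the digit domains.

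Given a tree decomposition of $G$, put $v$ in a bag exactly when all its digits are in that bag. The digits of any member of $\mathcal H$ form a clique, and an intersection of subtrees is connected. So this yields a tree decomposition of $\mathcal H$. Since $n_v\le(2M_v)^m$,

$$T\le2^{pm}T'.\tag{4.25}$$

*(2) The transition law.* Component $j$ chooses uniformly an ordered pair $(w,w')$ of digits of variables in $\Gamma_j$, with repetition allowed. Its next value is a code for

$$(w,w',x_w,x_{w'}).$$

The components choose independently. At most $(pm)^2N^{2/m}\le(pm)^2N^{\delta/2}$ codes are needed, and this is at most $n_j$ for large $N$.

Let $w,w'$ be any two digits of variables in $\Gamma$. There is an event, recognizable from the next state, on which the next state displays both $x_w$ and $x_{w'}$. If both digits belong to one $\Gamma_j$, require component $j$ to choose $(w,w')$. Otherwise, require one component to choose $(w,w)$ and another to choose $(w',w')$. The probability of this event does not depend on $x$ and is at least $(pm)^{-4}$.

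Given a function $F(x_w,x_{w'})$ with $|F|\le1$, define $V_F(s)$ on this event as the displayed value of $F$ divided by the probability of the event. Put $V_F(s)=0$ elsewhere. Then

$$\sum_sP(s\mid x_\Gamma)V_F(s)=F(x_w,x_{w'}),\qquad|V_F|\le(pm)^4 .\tag{4.26}$$

*(3) The lower bound.* Apply Theorem 4.5 to $G$, with all digit assignments admissible. By (3.4) and (4.25), the resulting functions $\sigma_z$ form a matrix of nonnegative rank at least $cT$, with a new constant $c$. Regard them as functions on $D_U$. This only repeats columns.

Each term of $\sigma_z$ belongs to an edge of $G$. If its variables lie in a scope, subtract the term from that scope's reward table. Otherwise its variables lie in $\Gamma$. Let $V$ be the sum of $-V_F/\beta$ over all terms $F$ of this second kind. Finally, add $V(x_I)$ to the table of a scope containing $I$. By (3.1) and (4.26), $\sigma_{r,V}=\sigma_z$.

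All entries of $r$ and $V$ are bounded by $c_2/\beta$, where $c_2$ depends only on $p$ and $m$. Scale them by $\beta/c_2$, and take $\varepsilon_2=\varepsilon_1/c_2$, with $\varepsilon_1$ the constant of Theorem 4.5 for $G$. The last paragraph of the proof of Theorem 4.6 now applies. □

One might hope to do better with a program that has the correct optimal value but does not reproduce the Bellman inequalities. This is impossible when the process can be stopped.

**Corollary 4.8.** *Take a process covered by Theorem 4.6, or one constructed in Theorem 4.7. Allow the controller to stop in any state $s$ and collect $r_0(s)$. Let $Q$ be a polyhedron and $\phi$ an affine function such that, for all $r$ and $r_0$,*

$$\min\{\phi(r,r_0,\zeta):(r,r_0,\zeta)\in Q\}=\sum_{s\in S}V^*(s),$$

*where $V^*$ is the optimal value function with stopping. Then $Q$ has at least $cW-2$ inequalities, respectively $cT-2$.*

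*Proof.* We have $V^*\ge r_0$. Equality holds in all states exactly when $V=r_0$ satisfies the constraints in (3.2). Add the inequality $\phi\le\sum_sr_0(s)$ to $Q$ and rename $r_0$ as $V$. The result is a reformulation of the original process. □

The PLPM handles stopping by adding the inequalities $V\ge r_0$. Their number is $|S|\le W$, so Corollary 4.8 is also tight up to a constant factor.

Theorem 4.5 has a consequence outside Markov decision processes as well. For a graph $G$, the *marginal polytope* with $k$ labels is the convex hull of the vectors that record, for a labeling of the vertices, the indicator of the label of each vertex and of the label pair of each edge. Its *extension complexity* is the least number of inequalities of a polyhedron that projects onto it.

**Corollary 4.9.** *For every fixed graph $G$, the marginal polytope with $k$ labels has extension complexity $\Theta(k^{\operatorname{tw}(G)+1})$ as $k\to\infty$.*

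*Proof.* The upper bound is the known tree-decomposition formulation [15]. For the lower bound, let $\mathcal H$ consist of the edges and vertices of $G$. Each $\sigma_z$ in Theorem 4.5 defines a linear function that is nonnegative on the polytope. Evaluate these functions at preimages of its vertices in any extended formulation. Farkas' lemma and (3.4) give at least $ck^{\operatorname{tw}(G)+1}-1$ inequalities. □

## 5. Comparison of model sizes

The comparisons in this section follow from the theorems; no numerical experiments are involved.

**The two-decision model.** For the process of Section 2.2, with $k_1$ and $k_2$ sub-actions in each state, the decomposition with bags $e_1,e_2$ gives $W\le|S|(k_1+k_2)$. After a change of sign in the auxiliary variables, its inequalities (3.5) read

$$V(i_1,i_2)\ge r_1+V'(j_1,i_2),\qquad V'(j_1,i_2)\ge r_2+\beta\sum_{j_2}P(j_2\mid j_1,i_2,a_2)V(j_1,j_2).$$

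Identifying $V'$ with $V$ gives the CLPM. Zhang *et al.* justify this identification under their accessibility and triangle conditions [24].

**Several components.** Let there be $d\ge2$ state components $s_1,\dots,s_d$ and sub-actions $a_1,\dots,a_d$. All have $k$ values, all actions are admissible, and a reward on the whole state is allowed. The TLPM has $k^{2d}$ constraints. Table 1 gives the least size of a reformulation for fixed $d$ and growing $k$.

Table 1. Least number of inequalities in a reformulation.

| Transition of component $j$ | Reward of sub-action $j$ | Least size |
|---|---|---|
| next value is $a_j$ | $r_j(s_j,a_j)$ | $\Theta(k^{d+1})$ |
| next value is $a_j$ | $r_j(s_1,\dots,s_d,a_j)$ | $\Theta(k^{2d})$ |
| worst-case $P_j(\cdot\mid s_j,a_j)$ | $r_j(s_j,a_j)$ | $\Theta(k^{2d})$ |

In the first row, the bags $\{a_1,\dots,a_j,s_j,\dots,s_d\}$ form a path decomposition with $d+1$ variables per bag. This is optimal, because contracting the sub-actions to one vertex gives a complete minor on $d+1$ vertices. Theorem 4.6(b) supplies the lower bound. The model is additive in the sub-actions, as anticipated in [24].

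In the second row, every two variables lie in a common member of $\mathcal H$, so some bag contains all of them. Theorem 4.6(b) excludes any contraction beyond a constant factor, although the reward tables have only $O(k^{d+1})$ entries.

In the third row, $\Gamma=U$, and Theorem 4.7 applies. Independent transitions and separable rewards are thus not enough for a contraction.

**Restricted action sets.** Partitioning can save a polynomial factor over any single elimination order. Take one state and four sub-actions, with scopes forming a cycle $1,2,3,4$ and at most $n$ admissible pairs in each scope. Following [3], call a value *heavy* if it occurs in more than $\sqrt n$ admissible pairs. There are $O(\sqrt n)$ heavy values.

If $a_1$ or $a_3$ is heavy, use the bags $\{1,2,3\}$ and $\{1,3,4\}$. Otherwise use $\{1,2,4\}$ and $\{2,3,4\}$. In both cases $O(n^{3/2})$ table entries suffice, so $W=O(n^{3/2})$. Full domains of size $\lfloor\sqrt n\rfloor$ show, by (3.4) and Theorem 4.6, that this order can be necessary.

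In contrast, suppose a pair is admissible exactly when one of its entries is $0$, and let the domains have size $\lfloor n/2\rfloor$. Every single tree decomposition has a bag containing two opposite sub-actions, and that bag needs $\Omega(n^2)$ rows.

## 6. Conclusions

For a fixed dependence structure, and under the hypotheses of Theorem 4.6, partitioned variable elimination gives a smallest reformulation of each individual process up to a constant factor. Under the hypotheses of Theorem 4.7, the same holds in the worst case over independent stochastic components. With all actions admissible and domains of equal size $k$, the answer in both cases is $\Theta(k^{\operatorname{tw}(\mathcal H)+1})$.

The results have the following limits.

- The constants are not estimated, and the lower bounds are meant for fixed structures with growing domains.
- The bounds concern the size of a linear program, not the running time of arbitrary algorithms or the cost of finding the best table.
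- The program must be valid for all reward tables. Formulations tailored to fixed cost data pose a different question, of the kind studied in [4].
- For programs that only return the optimal objective value, the lower bound is proved here only when a stopping action is available. Whether that assumption can be removed is left open.
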